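# Random Forest Inference for Heterogeneous Restricted Mean Survival Time up to the End of Follow-Up

Claude

*Autonomous unpublished manuscript*

The heterogeneous restricted mean survival time (hRMST) summarizes a whole study when its horizon is the end of follow-up, where the probability of remaining uncensored is often zero. The random forest central limit theorem of Liu and Li (2021) requires this probability to be bounded away from zero. We remove that requirement for an estimator that differs from theirs only in its normalization. We assume Cox censoring, a Lipschitz hRMST, a continuous positive covariate density, and that both death before the horizon and survival to it are possible. The trees are honest, balanced and randomly split, with the same subsample sizes as before. Without any moment condition on the censoring weights, we show that the estimation error is asymptotically a sum of independent terms, and we give a necessary and sufficient condition for normality on its natural scale. Normality holds whenever the censoring survival function vanishes more slowly than quadratically at the horizon. If that function is regularly varying with index $\theta$ and the survival density is continuous and positive there, the limit is normal exactly when $\theta\le3$, and is stable with index $(\theta+1)/(\theta-1)$ otherwise. In this setting we construct a confidence interval that is asymptotically exact on both sides of the threshold, and we show that the minimax rate with known censoring changes at the same threshold.

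**Keywords:** censoring positivity, inverse probability weighting, regression forest, stable limit, inference

## 1. INTRODUCTION

Clinical studies often report a survival time $T$ through its mean restricted to a horizon $L$. For a patient with covariates $x$, this is the heterogeneous restricted mean survival time (hRMST),

$$\mu^L(x)=E[T\wedge L\mid X=x].$$

Let $C$ be the censoring time and $K(t|x)=P(C\ge t\mid X=x)$. Under conditionally independent censoring, the hRMST is identified as soon as $K(t|x)>0$ for every $t<L$. Inference is usually based on the stronger *positivity* condition $\inf_xK(L|x)>0$. The difference matters when patients enter a study continuously and follow-up closes on a common date. The longest possible follow-up $L$ then has $K(L|x)=0$, and positivity forces the analyst to choose an earlier horizon.

Liu and Li (2021) estimated the hRMST by combining an honest random forest (Wager and Athey, 2018; Athey et al., 2019) with inverse probability of censoring weights (IPCW) from a Cox model. Their Theorem 1 gives pointwise asymptotic normality, and positivity enters through their Assumptions 2 and 8. The doubly robust causal survival forests of Cui et al. (2023) also assume positivity. Bladt and Lemvig (2026) prove a functional limit theorem for multi-state forests, with finitely many covariate values and a horizon strictly before the end of follow-up.

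General forest theory does not fill this gap, because without positivity the weighted responses can have infinite variance. Wager and Athey (2018) assume uniformly bounded conditional moments of order greater than two, Peng et al. (2022) use square-integrable kernels, and Ritzwoller and Syrgkanis (2026) use bounded or sub-exponential kernels. In addition, the weights have to be estimated at times when the risk set is nearly empty.

More is known for population-level quantities. Gill (1983), Ying (1989) and Stute (1995) studied the Kaplan–Meier estimator over its whole range. Tian et al. (2020) justified inference on the marginal restricted mean at the largest follow-up time, provided that the censoring density does not vanish too quickly. Tenkorang et al. (2026) handle limited follow-up in treatment comparisons by reweighting. For inverse propensity weighted means, Khan and Tamer (2010) found slower rates under weak overlap, and Ma and Wang (2020) obtained stable limits and self-normalized inference.

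In this paper we develop the distribution theory of a forest estimator of the hRMST without positivity. The main step is a linear representation of the forest that needs only a first moment, which the weighted response has automatically. It gives a Lindeberg–Feller theorem for the estimator, the exact point at which normality fails for regularly varying tails, and the limit law beyond that point. We are not aware of an earlier limit theorem for survival forests at the end of follow-up, or of an earlier stable limit theorem for honest forests.

Section 2 defines the estimator. Section 3 gives its asymptotic distribution and confidence intervals. Section 4 shows that the estimator of Liu and Li has to be modified and that the threshold is intrinsic to the problem. Section 5 is a discussion. All proofs are in the Supplementary Material at the end of the paper.

## 2. RANDOM FOREST FOR THE hRMST AT THE END OF FOLLOW-UP

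We observe independent copies $O_i=(X_i,Z_i,\delta_i)$, $i\le n$, where $Z_i=T_i\wedge C_i$, $\delta_i=1\{T_i\le C_i\}$, and $T_i$ and $C_i$ are independent given $X_i\in[0,1]^p$. Write $F(t|y)=P(T\le t\mid X=y)$, and let $P_X$ be the law of $X$. The dimension $p$, the horizon $L<\infty$ and the test point $x\in[0,1]^p$ are fixed.

### 2.1. Forest-Based Estimating Equation for the Time Lost

The time lost before $L$ is $(L-T)_+=L-T\wedge L$. Define

$$w_i=\frac{1\{\delta_i=1,\ Z_i<L\}}{K(Z_i|X_i)},\qquad Y_i=w_i\,(L-Z_i)_+ .$$

If $K(t|y)>0$ for all $t<L$, then

$$E[Y_i\mid X_i=y]=L-\mu^L(y). \tag{1}$$

Subjects who survive to $L$ lose no time, so (1) does not require any of them to be followed until $L$. Weighted responses of this kind go back to Koul et al. (1981). Their relation to the Kaplan–Meier estimator is described by Satten and Datta (2001).

Fit a Cox model to the censoring events in $[0,L)$. Let $\hat\beta_C$ be the partial likelihood estimator, $\hat\Lambda_0$ the Breslow estimator, and $\hat K(t|y)=\exp\{-\hat\Lambda_0(t)e^{\hat\beta_C'y}\}$. Substituting $\hat K$ for $K$ gives $\hat w_i$ and $\hat Y_i$. The weights are not trimmed. Given forest weights $\alpha_i=\alpha_i(x)$ that sum to one, we solve $\sum_i\alpha_i(L-\hat Y_i-\mu)=0$ and obtain

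$$\hat\mu^L(x)=L-\sum_{i=1}^n\alpha_i\hat Y_i . \tag{2}$$

The estimator of Liu and Li (2021) is obtained by dividing the sum in (2) by the forest average of their censoring weights.

### 2.2. Forest Weights

Each of $B$ trees independently draws a subsample of even size $s$ without replacement and divides it at random into halves $I$ and $J$. It partitions $[0,1]^p$ by recursive axis-parallel splits. It then gives equal weights, summing to one, to the points of $I$ in the leaf containing $x$. The average of these weights over the trees is $\alpha_i$.

We use the following conditions, adapted from Wager and Athey (2018) and Athey et al. (2019). One half, either always $I$ or always $J$, is called the counting sample. The constants $\omega\in(0,1/2]$, $\pi>0$ and $k_0$ are fixed.

- *Honesty and symmetry.* The splits depend only on the observations in $J$, the covariates in $I$ and independent randomization. They do not depend on the order of the observations within a half.
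- *Balance.* A node is split if and only if it has more than $k_0$ counting points. Each child receives at least a fraction $\omega$ of them.
- *Random splits.* Given the subsample and the splits above a node, each coordinate is chosen at that node with probability at least $\pi$.

After growth, any node with a child that contains no point of $I$ is made a leaf, so that the weights are well defined. The splitting criterion is otherwise arbitrary. For example, it may be that of Algorithm 1 of Liu and Li (2021), with its Cox model fitted on $J$.

## 3. ASYMPTOTIC DISTRIBUTION OF $\hat\mu^L(x)$

### 3.1. Asymptotic Normality

The first three assumptions concern the survival time.

**Assumption 1.** *$\mu^L(y)$ is Lipschitz in $y$.*

**Assumption 2.** *$P(T\ge L\mid X=y)\ge r>0$ for all $y$.*

**Assumption 3.** *$\mathrm{Var}(T\wedge L\mid X=x)>0$.*

We keep the Cox model for censoring, but its cumulative hazard may diverge at $L$ at any speed.

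**Assumption 4.** *$K(t|y)=\exp\{-\Lambda_0(t)e^{\beta_C'y}\}$ for $t<L$, where $\Lambda_0$ is finite and continuous on $[0,L)$ and $\Lambda_0(0)=0$.*

The remaining assumptions concern the design and the forest.

**Assumption 5.** *$X$ has a continuous positive density on $[0,1]^p$.*

**Assumption 6.** *The forest is as in Section 2.2, with $(n/s)^2\le B\le\infty$ and $s\asymp n^\beta$, where*

$$\beta_{\min}=\frac1{1+\rho}<\beta<1,\qquad \rho=\frac{\pi\log\{(1-\omega)^{-1}\}}{\log(\omega^{-1})}.$$

This is the $\beta_{\min}$ of Liu and Li (2021). Their Assumptions 2, 6 and 7 are not imposed. Their Assumption 8, a lower bound on the probability of being alive *and uncensored*, is weakened to Assumption 2 above. They leave the design condition to the forest theory they cite, and Assumption 5 is the version used here.

Since $Y_i$ can have infinite variance, we normalize by a truncated moment. Put

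$$k(y)=nE[\alpha_1\mid X_1=y],\qquad e_i=Y_i-\{L-\mu^L(X_i)\},\qquad W_i=\frac{k(X_i)e_i}{n}.$$

For each $n$, the $W_i$ are independent, identically distributed and centered. With $\Psi(z)=\min(z^2,|z|)$, let $\sigma_n=\sigma_n(x)$ solve

$$nE\,\Psi(W_1/\sigma_n)=1. \tag{3}$$

**Theorem 1.** *Suppose that Assumptions 1–6 hold.*

*(a) We have $\sigma_n\to0$, $\sigma_n^2\ge cs/(n\log^pn)$ for some $c>0$ and all large $n$, and*

$$\mu^L(x)-\hat\mu^L(x)=\sum_{i=1}^nW_i+o_p(\sigma_n)=O_p(\sigma_n). \tag{4}$$

*(b) The convergence*

$$\frac{\hat\mu^L(x)-\mu^L(x)}{\sigma_n}\to_dN(0,1)$$

*holds if and only if*

$$\frac n{\sigma_n}E\big[|W_1|\,;\,|W_1|>\eta\sigma_n\big]\to0\quad\text{for every }\eta>0. \tag{5}$$

*(c) Condition (5) holds, and $\sigma_n^2=O(s/n)$, if*

$$\int_{(u,L)}\frac{(L-t)^2}{K(t|x)}\,dF(t|y)\to0\quad\text{as }u\uparrow L\text{ and }y\to x\text{ jointly}. \tag{6}$$

*In particular this is so, with no further condition on the survival time, if*

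$$(L-t)^2=o\{K(t|x)\}\quad\text{as }t\uparrow L. \tag{7}$$

Positivity implies (7). So does uniform censoring on $[0,L]$, for which positivity fails. Condition (7) involves the censoring law at $x$ only, so the weighted responses may have infinite variance at other covariate values.

### 3.2. The Threshold for Normality and the Stable Limit

When the tails at $L$ are regular, the limit can be determined in every case.

**Assumption 7.** *For some $\theta\ge0$ and every $z>0$, $K(L-zv|x)/K(L-v|x)\to z^\theta$ as $v\downarrow0$. For $y$ near $x$, $F(\cdot|y)$ has a density $f(\cdot|y)$ on a fixed interval $(L-v_0,L)$. For some $\gamma>0$ and $c_f>0$,*

$$f(L-v|y)/v^{\gamma-1}\to c_f\quad\text{as }(v,y)\to(0,x).$$

The usual case is $\gamma=1$, in which the density is continuous and positive at the horizon. Define

$$q=\max\Big\{2,\frac{\theta+\gamma}{1+\gamma}\Big\},\qquad a=\frac q{q-1}. \tag{8}$$

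Thus $a=2$ if $\theta\le2+\gamma$, and $a=(\theta+\gamma)/(\theta-1)\in(1,2)$ otherwise.

For $1<a<2$, take a Poisson process on $(0,\infty)$ with intensity $\nu_a(dz)=(2-a)(a-1)z^{-a-1}dz$. Let $S_a$ be the compensated sum of its points and $V_a$ the sum of their squares. Then $S_a$ has a centered, totally right-skewed $a$-stable law. For $a=2$, let $S_2\sim N(0,1)$ and $V_2=1$.

**Theorem 2.** *Under Assumptions 1–7,*

$$\frac{\mu^L(x)-\hat\mu^L(x)}{\sigma_n}\to_dS_a,\qquad \sigma_n=(s/n)^{1/q+o(1)}.$$

*Consequently, $\hat\mu^L(x)$ has a nondegenerate normal limit under some deterministic centering and scaling if and only if $\theta\le2+\gamma$.*

For example, let the baseline censoring time be uniform on $[0,L]$ and let $\gamma=1$. Then $\theta=e^{\beta_C'x}$ is the censoring hazard ratio relative to that baseline. The same forest has a normal limit for patients whose hazard ratio is at most 3 and a non-normal limit for the others.

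Theorem 2 also shows that the exponent 2 in (7) cannot be increased. For any $\theta>2$, normality fails for survival laws with $\gamma<\theta-2$.

### 3.3. Estimation of the Variance and Confidence Intervals

We studentize by

$$\hat\sigma_n^2=\sum_{i=1}^n\alpha_i^2\{\hat Y_i-L+\hat\mu^L(x)\}^2,$$

which requires no additional trees. Let $H_a$ be the distribution function of $S_a/\sqrt{V_a}$, the self-normalized law of Logan et al. (1973). In particular, $H_2$ is the standard normal distribution function.

Choose a deterministic sequence $v_n\downarrow0$ with $\log(1/v_n)=o(\log n)$, and put

$$\hat\theta=\log_2\frac{\hat K(L-2v_n|x)}{\hat K(L-v_n|x)}.$$

Let $\hat a$ be given by (8) with $\hat\theta$ in place of $\theta$.

**Theorem 3.** *(a) Under Assumptions 1–6, $\hat\sigma_n=(\sum_iW_i^2)^{1/2}+o_p(\sigma_n)$. If (5) also holds, then $\hat\sigma_n/\sigma_n\to_p1$, and the usual normal interval is asymptotically exact.*

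*(b) Under Assumptions 1–7 with $\gamma$ known, for $0<\epsilon<1$ the interval*

$$\Big[\hat\mu^L(x)+\hat\sigma_nH_{\hat a}^{-1}(\epsilon/2),\ \ \hat\mu^L(x)+\hat\sigma_nH_{\hat a}^{-1}(1-\epsilon/2)\Big]$$

*covers $\mu^L(x)$ with probability tending to $1-\epsilon$, whatever the value of $\theta$.*

The end of follow-up need not be known. The next result is a covariate-specific counterpart of Tian et al. (2020), and it includes the non-normal range.

**Corollary 1.** *Suppose that Assumptions 1–7 hold with $\theta>0$, and that $F(t|y)$ is Lipschitz in $y$ uniformly in $t<L$. Let $\hat L=\max_iZ_i$. Theorems 2 and 3(b) remain true when $\hat L$ replaces $L$ in the estimator, the target, $\hat\sigma_n$ and $\hat\theta$, with $\alpha_i$, $\hat w_i$ and $\sigma_n$ unchanged.*

## 4. COMPARISON WITH OTHER ESTIMATORS

### 4.1. The Ratio Estimator

The change of normalization in (2) is needed.

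**Proposition 1.** *Suppose that Assumptions 1–6 hold and that $K(t|x)\to0$ as $t\uparrow L$. Then the estimator of Liu and Li (2021), computed with $\hat K$, is not consistent for $\mu^L(x)$.*

### 4.2. The Minimax Rate

The threshold in Theorem 2 is not a peculiarity of forests or of IPCW. Let $f_0(t)=\gamma(L-t)^{\gamma-1}/(4L^\gamma)$. Let $\mathcal F_\gamma$ consist of the conditional survival laws for which $\mu^L$ is 1-Lipschitz and which have, on $[0,L)$, a density between $f_0$ and $2f_0$.

**Proposition 2.** *Fix a known design and a known censoring law that satisfy Assumptions 4 and 5 and the censoring part of Assumption 7. With $q$ as in (8),*

$$\inf_{\tilde\mu}\sup_{\mathcal F_\gamma}E|\tilde\mu-\mu^L(x)|=n^{-1/(p+q)+o(1)}.$$

Thus the exponent $1/(p+2)$ of uncensored Lipschitz regression is attainable exactly in the range $\theta\le2+\gamma$ where the forest is asymptotically normal.

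## 5. DISCUSSION

Under a Cox model for censoring, forest inference on the hRMST does not need positivity. Estimating the time lost gives consistency for any speed of decay of the censoring survival function at the horizon. It gives normality under (6), and asymptotically exact intervals throughout the regularly varying model when $\gamma$ is known.

The limit theorems are pointwise in $x$ and in the data distribution, and they concern a fixed dimension. Proposition 2 locates the threshold, but it does not say that forests satisfying Assumption 6 attain the minimax rate. We have not studied finite-sample coverage, which may depend on the choice of $v_n$.

## SUPPLEMENTARY MATERIAL: PROOFS

Write $m=n/s$, $\sigma_*=(m\log^pn)^{-1/2}$, $\mu=\mu^L$ and $k_i=k(X_i)$. The symbol $\lesssim$ hides constants that do not depend on $n$, and $n$ is large throughout.

A tree gives weight to subject $i$ only if $i\in I$, and in that case it does not use $(Z_i,\delta_i)$. Hence $\alpha_i$ is independent of $(Z_i,\delta_i)$ given $X_i$, and

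$$E\sum_i\alpha_i\phi(O_i)=E[k(X)\phi(O)],\qquad 0\le k\le s/2,\qquad\int k\,dP_X=1. \tag{9}$$

### S1. The Forest Weights

The first lemma follows the geometric arguments of Lin and Jeon (2006) and Wager and Athey (2018).

**Lemma 1.** *Fix $D\ge1$. There are a set $N$ and a ball $U$ centered at $x$, of radius $O(n^{-c})$ for some $c>0$, such that*

$$P_X(N)\lesssim\frac{\log^pn}s,\qquad\int_{N^c}k\,dP_X\le n^{-D},\qquad\int\|y-x\|k(y)\,dP_X+\int_{U^c}k\,dP_X=o(\sigma_*).$$

*Moreover, for each fixed $b>1$,*

$$(s/\log^pn)^{b-1}\lesssim\int_Uk^b\,dP_X\le s^{b-1}. \tag{10}$$

*Proof.* Fix $\eta>0$. By the relative Vapnik–Chervonenkis inequalities (Boucheron et al., 2005, Section 5.1), with probability at least $1-n^{-D}$ the empirical measure $\hat P$ of each half of a subsample satisfies

$$|\hat P(A)-P_X(A)|\le\eta P_X(A)+O(\log s/s)\quad\text{for all boxes }A. \tag{11}$$

On this event every leaf has mass $O(\log s/s)$. This is immediate for a leaf with at most $k_0$ counting points. If the leaf was created by pruning, its child without $I$-points has mass $O(\log s/s)$ and hence $O(\log s)$ counting points. By balance, the leaf also has $O(\log s)$ counting points.

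A box containing $x$ and $y$ has volume at least $\prod_j|y_j-x_j|$. On the event (11), the leaf of $x$ therefore lies in $N=\{y:\prod_j|y_j-x_j|\le c_1\log s/s\}$ for a constant $c_1$. This set has mass $O(\log^ps/s)$, which proves the first two claims.

Next let $d=\lfloor\log(s/\log^3s)/\log(1/\omega)\rfloor$. Nodes of depth at most $d$ have at least $(\log^3s)/2$ counting points. On the event (11), the first $d$ splits along the path of $x$ are thus not pruned, and each gives both children at least a fraction $\omega(1-3\eta)$ of the parent's mass. Each such split shortens the side it cuts by at least a fixed proportion.

Fix $\omega'<\omega$. Let $\tau$ be the first depth at which every coordinate has been split $M$ times, capped at $d$. The density is uniformly continuous and bounded below. So if $M$ is large and $\eta$ is small, every split between depths $\tau$ and $d$ multiplies the side it cuts by at most $1-\omega'$.

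The random-split condition gives $P(\tau>l)\lesssim l^M(1-\pi)^l$ for $l\ge M$. With $z=1-\pi\omega'>1-\pi$, the expected diameter of the leaf is therefore

$$\lesssim Ez^{d-\tau}+n^{-D}\lesssim z^d+n^{-D}.$$

Since $\log\{(1-\omega)^{-1}\}<2\omega$, we can choose $\omega'$ so that $\log(1/z)\ge\pi\omega'>\frac\pi2\log\{(1-\omega)^{-1}\}$. It follows that $\int\|y-x\|k\,dP_X\lesssim s^{-\rho/2}$.

As $\beta\rho>1-\beta$, the ratio $s^{-\rho/2}/\sigma_*$ tends to zero polynomially. Take its square root as the radius of $U$ and apply Markov's inequality. Finally, (10) follows from $k\le s$ and from Hölder's inequality on $U\cap N$, where $k$ has integral $1-o(1)$. ∎

**Lemma 2.** *We have*

$$E[(\alpha_1-k_1/n)^2\mid X_1]\le2m^{-2}k_1/n. \tag{12}$$

*If $\phi$ is bounded and $E[\phi(O)\mid X]=0$, then*

$$E\Big\{\sum_i(\alpha_i-k_i/n)\phi(O_i)\Big\}^2\le2m^{-2}E[k(X)\phi(O)^2]. \tag{13}$$

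*Proof.* We use two consequences of the Hoeffding decomposition. A U-statistic of order $s$ on $n$ observations with kernel $h$ has variance at most $(s/n)Eh^2$. Its mean squared distance from its Hájek projection is at most $(s/n)^2Eh^2$ (Hoeffding, 1948; Wager and Athey, 2018).

First let $B=\infty$. Given $X_1$, the variable $2m\alpha_1$ is a U-statistic of order $s-1$ in the other observations. Its kernel lies in $[0,1]$ and has mean $2k_1/s$. Hence $\mathrm{Var}(\alpha_1\mid X_1)\le m^{-2}k_1/(2n)$.

The sum $\sum_i\alpha_i\phi(O_i)$ is a U-statistic of order $s$. By Jensen's inequality and (9), its kernel has second moment at most $E[k\phi^2]$. Honesty gives $E[\alpha_i\phi(O_i)\mid O_j]=0$ for $j\ne i$, so the projection is exactly $\sum_ik_i\phi(O_i)/n$.

For finite $B$, the trees are independent given the data. This adds at most $k_1/(nB)$ to the left side of (12) and at most $E[k\phi^2]/B$ to that of (13). Now use $B\ge m^2$. ∎

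In particular,

$$E[\alpha_1^2\mid X_1]\le k_1/(nm),\qquad E\sum_i\alpha_i^2\le1/m. \tag{14}$$

### S2. The Cox Weights Without Positivity

The forest effectively uses only $O(m\log^pn)$ subjects, whereas the Cox model uses all $n$. The full risk set is therefore still large when the last relevant subject leaves it. Put

$$\varepsilon_n=(m\log^{p+1}n)^{-1},\qquad\mathcal T_n=\{t<L:\max_yK(t|y)\ge\varepsilon_n\}.$$

**Lemma 3.** *We have*

$$\sup_{t\in\mathcal T_n,\,y}\Big|\log\frac{\hat K(t|y)}{K(t|y)}\Big|=o_p(\sigma_*),\qquad\sum_i\alpha_i|\hat w_i-w_i|=o_p(\sigma_*).$$

*Proof.* If $\Lambda_0\equiv0$ on $[0,L)$, then $\hat K=K=1$ there. Otherwise fix $t_0<L$ with $\Lambda_0(t_0)>0$.

The partial likelihood score at $\beta_C$ is a martingale with at most $n$ bounded jumps, so it is $O_p(\sqrt n)$. The observed information is a sum of positive semidefinite terms, so it dominates its part from $[0,t_0]$. Since $P(Z\ge t_0)>0$, that part divided by $n$ converges in probability, uniformly near $\beta_C$, to a continuous limit (Andersen and Gill, 1982). The limit is positive definite, because the covariates of the subjects at risk have a positive density. Concavity of the log partial likelihood gives $\hat\beta_C-\beta_C=O_p(n^{-1/2})$.

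On $\mathcal T_n$ we have $\Lambda_0(t)\lesssim\log n$. Hence $K(t|y)\gtrsim\varepsilon_n$ for all $y$ within distance $1/\log n$ of a minimizer of $\beta_C'y$. Assumptions 2 and 5 now give

$$nP(Z\ge t)\gtrsim n\varepsilon_n/\log^pn=s/\log^{2p+1}n,\qquad t\in\mathcal T_n.$$

In particular, with probability tending to one the risk set is nonempty throughout $\mathcal T_n$.

Let $\tilde\Lambda_0$ be the Breslow estimator computed with the true $\beta_C$, and let $R(t)$ be the number at risk. The process $\tilde\Lambda_0(t)-\int_0^t1\{R>0\}\,d\Lambda_0$ is a martingale with predictable variation $\lesssim\int_0^t1\{R>0\}R^{-1}d\Lambda_0$. A binomial variable satisfies $E[R^{-1};R>0]\le2/ER$. Doob's inequality therefore gives

$$\sup_{\mathcal T_n}|\tilde\Lambda_0-\Lambda_0|=O_p(s^{-1/2}\log^{p+1}n).$$

Replacing $\beta_C$ by $\hat\beta_C$ multiplies the estimated cumulative hazards by $1+O_p(n^{-1/2})$, uniformly in $t$ and $y$. Since $\rho\le1$, we have $\beta>1/2$, and so $s/m$ grows polynomially. This proves the first claim.

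For every $y$, $P(Z\in[0,L)\setminus\mathcal T_n\mid X=y)\le\varepsilon_n$. The expected number of such subjects with $X_i\in N$ is at most $nP_X(N)\varepsilon_n\to0$. Also $E\sum_i\alpha_iw_i\le1$ by (9). By the first claim, the subjects in $N$ thus contribute $o_p(\sigma_*)$ to $\sum_i\alpha_i|\hat w_i-w_i|$.

It remains to treat the subjects outside $N$. There are no tied censoring times before $L$, so

$$\hat\Lambda_0(t)e^{\hat\beta_C'y}\le e^{\|\hat\beta_C\|_1}(1+\log n).$$

Thus $\max_i\hat w_i\le n^{D_0}$ with probability tending to one, for a constant $D_0$. Taking $D=D_0+1$ in Lemma 1 makes their contribution $O_p(1/n)$. ∎

### S3. Proof of Theorem 1

By (1), $e\ge-L$ and $E[|e|\mid X]\le2L$. Lemma 1 therefore gives

$$nE[|W_1|;X_1\notin U]=o(\sigma_*). \tag{15}$$

*The scale.* Assumptions 1 and 3 imply that $L-\mu(y)$ is bounded away from zero on $U$. Given $X=y$, we have $Y=0$ with probability at least $r$. Hence $g(u)=nE\Psi(W_1/u)$ decreases continuously and strictly from $\infty$ to $0$, and $\sigma_n$ is well defined. For $u\ge L/m$, restricting to $\{Y=0\}$ and using (10) gives

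$$g(u)\gtrsim\frac1{nu^2}\int_Uk^2dP_X\gtrsim\frac{\sigma_*^2}{u^2}.$$

Since $m\sigma_*\to\infty$, it follows that

$$\sigma_n\gtrsim\sigma_*,\qquad\int_Uk^2dP_X\lesssim n\sigma_n^2. \tag{16}$$

For $v>0$, the function $K$ is bounded below on $[0,L-v]\times[0,1]^p$. So for some $M\ge L$, the event $Y>M$ forces $Z>L-v$, and $E[Y;Y>M\mid X]\le v$. Then $g(u)\le M^2/(mu^2)+v/u$. As $v$ is arbitrary, $g(u)\to0$ for each fixed $u$, and $\sigma_n\to0$.

*Linearization.* Let $A=\{y:k(y)\ge sm^{-2/3}\}$ and $\Delta_i=\alpha_i-k_i/n$. By Lemma 1,

$$E\sum_i|\Delta_ie_i|1\{X_i\notin A\}\le4L\int_{A^c}k\,dP_X\lesssim m^{-2/3}\log^pn=o(\sigma_*). \tag{17}$$

On $A$, inequality (12) gives

$$E[\Delta_i^2\mid X_i]\le2m^{-1/3}(k_i/n)^2. \tag{18}$$

Write $e_i1\{X_i\in A\}=e_i'+e_i''$. Here $e_i'$ and $e_i''$ are the parts on $\{|W_i|\le\sigma_n\}$ and $\{|W_i|>\sigma_n\}$, each centered given $X_i$. By (3),

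$$nE(k_1e_1'/n)^2\le\sigma_n^2,\qquad nE|k_1e_1''/n|\le2\sigma_n.$$

Apply (13) to the bounded variable $e'$, and use $k\le m^{2/3}k^2/s$ on $A$. This gives

$$E\Big(\sum_i\Delta_ie_i'\Big)^2\le2m^{-2}\,m^{2/3}s^{-1}\,n\sigma_n^2=2m^{-1/3}\sigma_n^2.$$

The variables $\Delta_i$ and $e_i''$ are independent given $X_i$, so (18) gives

$$E\sum_i|\Delta_ie_i''|\lesssim m^{-1/6}\sigma_n.$$

Together with (17), these bounds show that $\sum_i\alpha_ie_i=\sum_iW_i+o_p(\sigma_n)$. Now

$$\mu(x)-\hat\mu^L(x)=\sum_i\alpha_ie_i+\sum_i\alpha_i(\hat Y_i-Y_i)+\sum_i\alpha_i\{\mu(x)-\mu(X_i)\}.$$

By Lemmas 3 and 1, the last two sums are $o_p(\sigma_*)$, even with absolute values inside. Splitting $W_i$ at $\sigma_n$ in the same way gives $E|\sum_iW_i|\le3\sigma_n$. This proves (a).

*Part (b).* Suppose that (5) holds. It then holds along some sequence $\eta_n\downarrow0$. The terms with $|W_i|>\eta_n\sigma_n$ contribute $o(\sigma_n)$ in $L^1$, and (3) gives $nE[W_1^2;|W_1|\le\eta_n\sigma_n]/\sigma_n^2\to1$. Lindeberg's theorem and Chebyshev's inequality yield

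$$\sum_iW_i/\sigma_n\to_dN(0,1),\qquad\sum_iW_i^2/\sigma_n^2\to_p1. \tag{19}$$

Conversely, suppose that the estimator has the stated limit. By (4), $\sum_iW_i/\sigma_n\to_dN(0,1)$, and by (3) the array is infinitesimal. The normal convergence criterion (Kallenberg, 2002, Theorem 5.15) then gives

$$nP(|W_1|>\eta\sigma_n)\to0\ \text{ for all }\eta>0,\qquad n\,\mathrm{Var}(W_11\{|W_1|\le\sigma_n\})/\sigma_n^2\to1.$$

The second limit and (3) imply (5) for $\eta=1$. The first extends it to every $\eta$.

*Part (c).* By (6), the integral $\int_{[0,L)}(L-t)^2K(t|x)^{-1}dF(t|y)$ is bounded for $y$ near $x$. Let $Y^\circ=Y1\{K(Z|x)\ge n^{-2}\}$. The Cauchy–Schwarz inequality gives $E[Y-Y^\circ\mid X=y]\lesssim1/n$ on $U$.

The Cox model gives $K(t|y)=K(t|x)^{\exp\{\beta_C'(y-x)\}}$, and $U$ has polynomially small radius. Hence $K(t|y)\ge K(t|x)/2$ whenever $y\in U$ and $K(t|x)\ge n^{-2}$. Thus $E[(Y^\circ)^2\mid X=y]$ is bounded on $U$.

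The event $Y^\circ>u$ forces $K(Z|x)<2L/u$. So by (6), for any $u_n\to\infty$, we have $E[(Y^\circ)^2;Y^\circ>u_n\mid X=y]\to0$ uniformly on $U$. Therefore

$$E[Y;Y>u\mid X=y]\le O(1/n)+o(1)/u\quad\text{uniformly in }y\in U,\ u\ge u_n.$$

Take $u=\eta n\sigma_n/k(y)\ge2\eta m\sigma_n\to\infty$. Since $e\ge-L$, the event $|W|>\eta\sigma_n$ implies $Y\ge e>u$. By (15) and (16), the expression in (5) is at most

$$o(1)+O\Big(\frac1{n\sigma_n}\Big)+\frac{o(1)}{n\sigma_n^2}\int_Uk^2dP_X\to0.$$

Next, $\Psi(z+z')\le z^2+2|z'|$. Apply this in (3), with $z'$ collecting the contributions of $Y-Y^\circ$ and of $X\notin U$. It gives $1\le o(1)+O\{1/(m\sigma_n^2)\}$, so $\sigma_n^2=O(1/m)$. Finally, (7) implies (6) because $F(\cdot|y)$ has total mass at most one. ∎

### S4. Proof of Theorem 2

Write $\kappa_y(v)=K(L-v|y)$. Regular variation gives $\kappa_x(v)=v^{\theta+o(1)}$. If $\theta<2+\gamma$, then $v^{1+\gamma}/\kappa_x(v)$ is integrable at zero. So (6) holds, and Theorem 1 gives both conclusions. From now on let $\theta\ge2+\gamma$, so that $a=(\theta+\gamma)/(\theta-1)$.

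*The conditional tail.* Put $Q_y(u)=P(e>u\mid X=y)$. We claim that, for every $\lambda>0$,

$$Q_y(\lambda u)/Q_y(u)\to\lambda^{-a}\quad\text{as }(y,u)\to(x,\infty). \tag{20}$$

For $y$ near $x$, the function $g_y(v)=v/\kappa_y(v)$ is continuous and tends to infinity as $v\downarrow0$. Away from $v=0$ it is bounded, uniformly in $y$. We can thus choose $v=v(y,u)\to0$ with $g_y(v)=u$. For large $u$,

$$P(Y>\lambda u\mid X=y)=v\int1\{g_y(zv)>\lambda g_y(v)\}\,\kappa_y(zv)f(L-zv|y)\,dz,$$

and the indicator confines $zv$ to an arbitrarily small neighborhood of zero.

By the Cox model, $\kappa_y(zv)/\kappa_y(v)\to z^\theta$. Potter's bound states that $\kappa_x(zv)/\kappa_x(v)\ge z^{\theta-\eta}/2$ for $z\ge1$ and $zv$ small (Bingham et al., 1987, Theorem 1.5.6). As $\theta>1$, the indicator therefore vanishes for $z$ above a constant. On the remaining range, $\kappa_y(zv)/\kappa_y(v)$ is bounded by monotonicity, and $f(L-zv|y)\lesssim(zv)^{\gamma-1}$. Dominated convergence gives

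$$\frac{P(Y>\lambda u\mid X=y)}{c_fv^\gamma\kappa_y(v)}\to\int_0^{\lambda^{-1/(\theta-1)}}z^{\theta+\gamma-1}dz=\frac{\lambda^{-a}}{\theta+\gamma}.$$

Since $Y-L\le e\le Y$, claim (20) follows.

Iterate (20) with $\lambda=2$. For each $\eta>0$ there are $u_0$ and a neighborhood of $x$ on which

$$\lambda^{-a-\eta}\lesssim Q_y(\lambda u)/Q_y(u)\lesssim\lambda^{-a+\eta},\qquad\lambda\ge1,\ u\ge u_0.$$

Also, $Q_y(u_0)$ is bounded below near $x$, as one sees by considering deaths in a fixed interval close to $L$. Hence $Q_y(u)=u^{-a+o(1)}$. Integrating the tails and using $e\ge-L$, we obtain, as $(y,u)\to(x,\infty)$,

$$\frac{E[e;e>u\mid y]}{uQ_y(u)}\to\frac a{a-1},\qquad\frac{E[e^2;|e|\le u\mid y]}{u^2Q_y(u)}\to\frac a{2-a},\qquad E[\Psi(e/u)\mid y]=u^{-a+o(1)}. \tag{21}$$

When $a=2$ the middle limit is $+\infty$, by Fatou's lemma.

*The limit law.* Let $\zeta_i=W_i1\{X_i\in U\}/\sigma_n$ and $p_n=nP(\zeta_1>1)$. By (15), $\sum_i|W_i/\sigma_n-\zeta_i|\to0$ in $L^1$, and $nE\Psi(\zeta_1)\to1$.

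Apply (20) and (21) at multiples of $u=n\sigma_n/k(y)$, which tends to infinity uniformly on $U\cap\{k>0\}$, and integrate over $y$.

If $a=2$, the bound $nE\Psi(\zeta_1)\le1$ forces $p_n\to0$. Then $nE[|\zeta_1|;|\zeta_1|>\eta]=O(p_n)\to0$, which gives (5).

If $a<2$, we get $p_n\{a/(a-1)+a/(2-a)\}\to1$, that is, $p_n\to(2-a)(a-1)/a$. Therefore, for every $z>0$,

$$nP(\zeta_1>z)\to\nu_a(z,\infty),\qquad nE[\zeta_1;\zeta_1>z]\to\int_z^\infty t\,\nu_a(dt),\qquad nE[\zeta_1^2;|\zeta_1|\le z]\to(a-1)z^{2-a}.$$

Also $\zeta_i\ge-L/(m\sigma_n)\to0$. The first limit shows that the $\zeta_i$ exceeding $z$ converge to the Poisson points exceeding $z$. The second gives convergence of their compensator. By the third, the centered sum and the sum of squares of the remaining terms are negligible as $z\downarrow0$. Thus

$$\Big(\sum_iW_i/\sigma_n,\ \sum_iW_i^2/\sigma_n^2\Big)\to_d(S_a,V_a). \tag{22}$$

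By (19), this also holds whenever $a=2$. The limit of the estimator follows from (4). For $a<2$, the convergence of types theorem rules out a nondegenerate normal limit under any other centering and scaling.

*The rate.* The last part of (21) shows that $n\int_U\{k/(n\sigma_n)\}^bdP_X$ is at most $1$ for $b=a+\eta$ and at least $1/2$ for $b=a-\eta$. By (10), this quantity equals $\sigma_n^{-b}m^{1-b+o(1)}$. Letting $\eta\downarrow0$ gives $\sigma_n=m^{1/a-1+o(1)}=m^{-1/q+o(1)}$. ∎

### S5. Proof of Theorem 3

(a) By the triangle inequality in $\ell^2$, the difference $|\hat\sigma_n-(\sum_iW_i^2)^{1/2}|$ is at most

$$\sum_i\alpha_i|\hat Y_i-Y_i|+\sum_i\alpha_i|\mu(X_i)-\mu(x)|+|\hat\mu^L(x)-\mu(x)|\Big(\sum_i\alpha_i^2\Big)^{1/2}+\Big(\sum_i\Delta_i^2e_i^2\Big)^{1/2}.$$

The first three terms are $o_p(\sigma_n)$ by Lemmas 3 and 1, (4) and (14). In the last term, the indices with $X_i\notin A$ are covered by (17). For $X_i\in A$, use (18) and (3). The indices with $|W_i|\le\sigma_n$ have $E\sum\Delta_i^2e_i^2\le2m^{-1/3}\sigma_n^2$, and the others have $E\sum|\Delta_ie_i|\lesssim m^{-1/6}\sigma_n$. This proves the expansion. The rest of (a) follows from (19).

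(b) By (4), (22) and part (a), the ratio $R_n=\{\mu(x)-\hat\mu^L(x)\}/\hat\sigma_n$ converges in law to $H_a$. Since $K(L-v_n|x)=n^{-o(1)}$, both times used in $\hat\theta$ lie in $\mathcal T_n$. Lemma 3 gives $\hat\theta\to_p\theta$, and so $\hat a\to_pa$.

Each $H_a$ is continuous. For $a<2$, condition on the Poisson points below $z$, on the number above $z$, and on all but one of the latter taken in random order. The remaining point $t$ has a continuous law. The map $t\mapsto(S'+t)/\sqrt{V'+t^2}$ takes each value at most twice when $V'>0$. Finally, the probability that no point exceeds $z$ tends to zero as $z\downarrow0$.

For $a<2$, the characteristic exponent of $(S_a,V_a)$ is

$$\int\frac{e^{itz+iuz^2}-1-itz}{\Psi(z)}\,\Psi(z)\nu_a(dz).$$

The fraction is bounded and continuous, with limit $-t^2/2+iu$ at zero. The probability measures $\Psi\,d\nu_a$ are weakly continuous in $a$ and tend to the point mass at zero as $a\uparrow2$. Hence $a\mapsto H_a$ is weakly continuous on $(1,2]$.

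Pólya's theorem now gives $\sup_t|H_{\hat a}(t)-H_a(t)|\to_p0$. Thus $H_{\hat a}(R_n)$ is asymptotically uniform, which proves the coverage claim. ∎

### S6. Proof of Corollary 1

Since $\theta>0$, all $Z_i$ are less than $L$. Integrating $rK(L-v|y)$ over a small fixed neighborhood of $x$ gives $P(Z\ge L-v)\gtrsim v^{\theta+\gamma/2}$. Hence $L-\hat L\le d_n:=n^{-1/(\theta+\gamma)}$ with probability tending to one.

Let $\hat F(t)=\sum_i\alpha_i\hat w_i1\{Z_i\le t\}$. Replacing $L$ by $\hat L$ changes the estimation error and $\hat\sigma_n$ by at most, respectively,

$$\int_{L-d_n}^L|\hat F(t)-F(t|x)|\,dt,\qquad d_n\Big\{\Big(\sum_i\alpha_i^2\hat w_i^2\Big)^{1/2}+\Big(\sum_i\alpha_i^2\Big)^{1/2}\sum_i\alpha_i\hat w_i\Big\}. \tag{23}$$

By Lemmas 3 and 1, at a cost of $o_p(\sigma_*)$ we may replace $\hat w_i$ by $w_i$, replace $F(t|x)$ by $\sum_i\alpha_iF(t|X_i)$, and discard the subjects outside $U$.

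Take $1<b\le2$ with $b<1+\gamma/\theta$. Then $E[w^b\mid X=y]=\int_{[0,L)}K(t|y)^{1-b}dF(t|y)$ is bounded on $U$. Truncate $w_i$ at $m^{1/b}$. The lower part has conditional second moment $O(m^{2/b-1})$, and the upper part has conditional mean $O(m^{1/b-1})$. Applying (13) and (14) to the lower part and (9) to the upper part shows that both quantities in (23) are $O_p(d_nm^{1/b-1})+o_p(\sigma_*)$.

We can take $1-1/b$ arbitrarily close to $\min\{1/2,\gamma/(\theta+\gamma)\}$, and

$$d_n\,m^{-\min\{1/2,\,\gamma/(\theta+\gamma)\}}\le s^{-1/(\theta+\gamma)}m^{-1/q}.$$

By the rate in Theorem 2, both changes are $o_p(\sigma_n)$. Finally, $d_n=o(v_n)$, so monotonicity, regular variation and Lemma 3 still give $\hat\theta\to_p\theta$. ∎

### S7. Proofs of Propositions 1 and 2

*Proposition 1.* Here $\Lambda_0(t)\to\infty$ as $t\uparrow L$, so $C<L$ almost surely. The ratio estimator then equals

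$$L-\frac{L-\hat\mu^L(x)}{\sum_i\alpha_i\hat w_i}.$$

The numerator tends in probability to $L-\mu(x)>0$ by Theorem 1. By (9) and Assumption 2, $E\sum_i\alpha_iw_i\le1-r$. Markov's inequality and Lemma 3 show that the denominator is at most $1-r/3$ with probability bounded away from zero. This excludes consistency. ∎

*Proposition 2.* For the upper bound, take $1<b<a$. Then $b+\gamma>(b-1)\theta$, so

$$E[Y^b\mid X=y]\lesssim\int_0^Lv^{b+\gamma-1}\kappa_y(v)^{1-b}dv$$

is bounded near $x$, uniformly over $\mathcal F_\gamma$. Estimate $L-\mu(x)$ by the average of the $Y_i$ with $\|X_i-x\|\le h$, or by zero if there are none.

For independent centered variables, $E|\sum\xi_i|^b\le2\sum E|\xi_i|^b$ (von Bahr and Esseen, 1965). Applied conditionally on the covariates, this bounds the risk by $O\{h+(nh^p)^{1/b-1}\}$. Take $h=n^{-1/(p+q)}$ and let $b\uparrow a$.

For the lower bound we use Le Cam's two-point method. Compare $f_0$ with

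$$f_1(t|y)=f_0(t)\big[1+\lambda(1-\|y-x\|/h)_+\,1\{v<L-t<2v\}\big],$$

placing the remaining mass at $T=L$ in both cases. Here $0<\lambda\le1$ and $h=\lambda\int_v^{2v}uf_0(L-u)\,du\asymp\lambda v^{1+\gamma}$. Both laws belong to $\mathcal F_\gamma$, and their values of $\mu(x)$ differ by $h$. It suffices to keep the total variation distance between the two samples below $1/2$.

If $q=2$, take $v=L/2$. Even without censoring, the $\chi^2$ divergence per observation is $O(h^p\lambda^2)=O(h^{p+2})$. So $h$ may be a small multiple of $n^{-1/(p+2)}$.

If $q>2$, take $\lambda=1$ and $v\to0$. Couple the two models with the same $X$ and $C$. The survival times can be made to differ only when $\|X-x\|\le h$, with conditional probability $O(v^\gamma)$, and to both exceed $L-2v$ when they differ. The observations then differ only if $C>L-2v$ as well. The total variation distance between the samples is therefore at most

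$$nh^pv^{\gamma+\theta+o(1)}=nh^{p+q+o(1)}.$$

This tends to zero for $h=n^{-1/(p+q+\eta)}$, for any $\eta>0$. ∎

## REFERENCES

Andersen, P. K., and Gill, R. D. (1982). Cox's regression model for counting processes: a large sample study. *Ann. Stat.* 10, 1100–1120.

Athey, S., Tibshirani, J., and Wager, S. (2019). Generalized random forests. *Ann. Stat.* 47, 1148–1178.

Bingham, N. H., Goldie, C. M., and Teugels, J. L. (1987). *Regular Variation*. Cambridge: Cambridge University Press.

Bladt, M., and Lemvig, R. F. (2026). Random jump forests. arXiv:2610.32498.

Boucheron, S., Bousquet, O., and Lugosi, G. (2005). Theory of classification: a survey of some recent advances. *ESAIM Probab. Stat.* 9, 323–375.

Cui, Y., Kosorok, M. R., Sverdrup, E., Wager, S., and Zhu, R. (2023). Estimating heterogeneous treatment effects with right-censored data via causal survival forests. *J. R. Stat. Soc. Ser. B* 85, 179–211.

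Gill, R. D. (1983). Large sample behaviour of the product-limit estimator on the whole line. *Ann. Stat.* 11, 49–58.

Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. *Ann. Math. Stat.* 19, 293–325.

Kallenberg, O. (2002). *Foundations of Modern Probability*, 2nd Edn. New York, NY: Springer.

Khan, S., and Tamer, E. (2010). Irregular identification, support conditions, and inverse weight estimation. *Econometrica* 78, 2021–2042.

Koul, H., Susarla, V., and Van Ryzin, J. (1981). Regression analysis with randomly right-censored data. *Ann. Stat.* 9, 1276–1288.

Lin, Y., and Jeon, Y. (2006). Random forests and adaptive nearest neighbors. *J. Am. Stat. Assoc.* 101, 578–590.

Liu, M., and Li, H. (2021). Estimation of heterogeneous restricted mean survival time using random forest. *Front. Genet.* 11:587378.

Logan, B. F., Mallows, C. L., Rice, S. O., and Shepp, L. A. (1973). Limit distributions of self-normalized sums. *Ann. Probab.* 1, 788–809.

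Ma, X., and Wang, J. (2020). Robust inference using inverse probability weighting. *J. Am. Stat. Assoc.* 115, 1851–1860.

Peng, W., Coleman, T., and Mentch, L. (2022). Rates of convergence for random forests via generalized U-statistics. *Electron. J. Stat.* 16, 232–292.

Ritzwoller, D. M., and Syrgkanis, V. (2026). Order-explicit linearization of high-dimensional U-statistics. arXiv:2405.07860.

Satten, G. A., and Datta, S. (2001). The Kaplan–Meier estimator as an inverse-probability-of-censoring weighted average. *Am. Stat.* 55, 207–210.

Stute, W. (1995). The central limit theorem under random censorship. *Ann. Stat.* 23, 422–439.

Tenkorang, N., Duah, E., and Nyarko, B. (2026). Limited follow up overlap in causal survival analysis: censoring-adjusted weighting for restricted mean survival time. arXiv:2611.19743.

Tian, L., Jin, H., Uno, H., Lu, Y., Huang, B., Anderson, K. M., et al. (2020). On the empirical choice of the time window for restricted mean survival time. *Biometrics* 76, 1157–1166.

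von Bahr, B., and Esseen, C.-G. (1965). Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. *Ann. Math. Stat.* 36, 299–303.

Wager, S., and Athey, S. (2018). Estimation and inference of heterogeneous treatment effects using random forests. *J. Am. Stat. Assoc.* 113, 1228–1242.

Ying, Z. (1989). A note on the asymptotic properties of the product-limit estimator on the whole line. *Stat. Probab. Lett.* 7, 311–314.
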